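# On Optimal Robustness to Adversarial Corruption under Every Symmetric Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

We study prediction with expert advice and multi-armed bandits with corrupted stochastic losses. With $N$ actions, gap $\Delta$ and corruption level $C$, corruption is known to cost $\sqrt{C\log N/\Delta}$ regret for experts and roughly $\sqrt{CN/\Delta}$ for bandits. These rates assume that closing many gaps costs the adversary no more than closing one. We determine the optimal cost of corruption when it is priced by an arbitrary symmetric norm. If $\phi(k)$ is the norm of a vector with $k$ ones, the cost is $\Theta(\sqrt{CA/\Delta})$, where $A=\sum_{k<N}\frac1{k\phi(k)}$ for experts and $A=\sum_{k<N}\frac1{\phi(k)}$ for bandits. For each problem, one algorithm attains this rate for all norms simultaneously. In particular, against an adversary that promotes actions and pays for each altered entry, the corruption term for bandits drops from $\sqrt{CN/\Delta}$ to $\sqrt{C\log N/\Delta}$, and the logarithm is necessary.

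## 1 Introduction

We consider the expert problem and the multi-armed bandit (MAB) problem. In round $t$, a player selects a distribution $p_t$ on $[N]$, and the environment selects losses $\ell_t\in[0,1]^N$. The player then sees all of $\ell_t$ in the expert problem, and only the loss of an action $i_t\sim p_t$ in MAB. Performance is measured by the pseudo-regret

$$\bar R_T=\max_{i\in[N]}\bar R_{Ti},\qquad \bar R_{Ti}=\mathbf E\sum_{t=1}^T(\ell_t^\top p_t-\ell_{ti}).$$

Suppose that the losses are i.i.d. with gap $\Delta$, except for corruption of total size $C$ in the $\ell_\infty$ norm. Ito (2021) showed that the optimal regret for experts is $\Theta(\frac{\log N}\Delta+\sqrt{\frac{C\log N}\Delta})$. For MAB, he proved a lower bound of $\Omega(\frac N\Delta+\sqrt{\frac{CN}\Delta})$, which Tsallis-INF matches up to logarithmic factors (Zimmert and Seldin, 2021).

The attack behind both lower bounds raises the loss of the optimal action, and so closes $N-1$ gaps for the price of one. Many attackers cannot do this. An advertiser who buys fake clicks improves selected actions and pays separately for each. This suggests a question: *how does optimal robustness depend on the price of closing several gaps at once?*

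We answer it for every symmetric norm $\|\cdot\|$ with $\|e_1\|=1$. Put $\phi(k)=\|e_1+\dots+e_k\|$ and

$$A_{\rm exp}=\sum_{k=1}^{N-1}\frac1{k\,\phi(k)},\qquad A_{\rm mab}=\sum_{k=1}^{N-1}\frac1{\phi(k)}.\tag{1}$$

Table 1 states the results, and Table 2 evaluates (1) for several norms.

**Table 1: Regret bounds when corruption is measured in a symmetric norm.** Hidden constants do not depend on the norm.

| Problem | Previous upper bound | Upper bound (Theorem 1) | Lower bound (Theorem 2) |
|---|---|---|---|
| Experts | $\frac{\log N}\Delta+\sqrt{\frac{C\log N}\Delta}$ | $\frac{\log N}\Delta+\sqrt{\frac{CA_{\rm exp}}\Delta}$ | $\frac{\log N}\Delta+\sqrt{\frac{CA_{\rm exp}}\Delta}$ |
| MAB | $\frac{N\log T}\Delta+\sqrt{\frac{CN\log(e+\Delta T/C)}\Delta}$ | $\frac{N\log T}\Delta+\sqrt{\frac{CA_{\rm mab}}\Delta}$ | $\frac N\Delta+\sqrt{\frac{CA_{\rm mab}}\Delta}$ |

The previous bounds are due to Ito (2021) and Masoudian and Seldin (2021), respectively.

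**Table 2: Orders of the coefficients in (1).**

| Norm | $A_{\rm exp}$ | $A_{\rm mab}$ |
|---|---|---|
| $\ell_\infty$ | $\log N$ | $N$ |
| $\ell_q$, for fixed $1<q<\infty$ | $1$ | $N^{1-1/q}$ |
| $\ell_1$ | $1$ | $\log N$ |
| $\max\{\ell_\infty,\ell_1/s\}$, for $1\le s<N$ | $\log(es)$ | $s\log(eN/s)$ |

The largest improvement is for MAB with the $\ell_1$ norm, where $N$ is replaced by $\log N$ in the corruption term. For experts, the improvement requires a change of algorithm. Both versions of Hedge analyzed by Ito (2021) can be forced to pay $\sqrt{C\log N/\Delta}$ by an attack on a single suboptimal action (Proposition 1).

Our upper bounds use negative regret. We start from a base algorithm whose regret is large only when its distribution is spread over several actions. An adversary that cannot afford to promote all these actions must leave them suboptimal on average. We hand part of their probability to auxiliary learners, which move it toward the optimal action and win back the regret of the base algorithm.

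Our lower bounds use a shrinking set of nearly tied actions. In MAB, information collected in one phase could make the later phases easy. We prevent this by choosing each new set so that the player's posterior becomes exactly uniform again.

## 2 Related work

Lykouris et al. (2018) introduced stochastic bandits with adversarial corruptions, and Gupta et al. (2019) improved their bounds. Amir et al. (2020) studied the expert problem. Square-root dependence on $C$ is usually derived from the self-bounding constraint of Zimmert and Seldin (2021). It has been extended to convex losses (Sachs et al., 2022), other feedback models (Dann et al., 2023) and heavy tails (Shibukawa and Ito, 2026). The self-bounding constraint does not record how many gaps are affected, so the lower bounds of Ito (2021) apply to any guarantee based on it alone.

Feng et al. (2020) study arms that inflate their own rewards under individual budgets. They evaluate regret on the uncorrupted rewards, where the dependence on the total budget is linear. Like Ito (2021), we evaluate regret on the losses actually incurred.

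Two lines of work reduce the dependence on $N$ under other assumptions. Bilodeau et al. (2023) and Negrea et al. (2021) adapt to a fixed set of near-optimal experts. The former also exhibit a failure of Hedge related to Proposition 1, and our Lemma 1 is modeled on the root-logarithmic bounds of the latter. Bubeck et al. (2018) obtain MAB bounds whose leading term is logarithmic in $N$ when the loss vectors are sparse or have small variation. Noisy stochastic losses have neither property in general.

Our auxiliary learners compete with modifications of the base distribution, in the spirit of Blum and Mansour (2007). Protecting a default strategy by a biased prior goes back to Even-Dar et al. (2008) and Sani et al. (2014). Auer and Chiang (2016) use negative regret in a best-of-both-worlds algorithm. An adversary that withdraws an advantage once it has been explored appears in Marinov and Zimmert (2021).

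## 3 Problem setting

Let $N,T\ge2$. The environment may choose $\ell_t$ using $p_t$ and the whole past, but not the player's random draws in round $t$. Let $\mu_t$ be the conditional mean of $\ell_t$ given the past and $p_t$.

A norm on $\mathbb R^N$ is *symmetric* if it is invariant under permutations and sign changes of the coordinates. We always assume $\|e_1\|=1$.

**Definition 1.** Let $i^*\in[N]$, $\Delta\in(0,1]$ and $C\ge0$. Define the gap shortfalls by $c_{ti^*}=0$ and

$$c_{ti}=\max\{0,\ \Delta-(\mu_{ti}-\mu_{ti^*})\}\qquad(i\ne i^*).$$

The environment is *$(i^*,\Delta,C)$-corrupted in the norm $\|\cdot\|$* if $\mathbf E\sum_{t=1}^T\|c_t\|\le C$.

The player knows $N$, but not $i^*$, $\Delta$, $C$, $T$ or the norm. In the following examples, $\ell'_t$ are i.i.d. losses with optimal action $i^*$ and gap $\Delta$.

**Example 1 (Unrestricted corruption).** If $\mathbf E\sum_t\|\ell_t-\ell'_t\|_\infty\le C/2$, then Definition 1 holds in the $\ell_\infty$ norm.

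**Example 2 (Promotion).** Suppose that $\ell_t\le\ell'_t$ entrywise and $\mathbf E\sum_t\|\ell'_t-\ell_t\|\le C$. Then $0\le c_t\le\mathbf E[\ell'_t]-\mu_t$, and Jensen's inequality gives Definition 1 in the same norm. Paying per entry corresponds to $\ell_1$. An $\ell_\infty$ budget spent on at most $s$ actions per round, which may change over time, is covered by the last row of Table 2.

**Remark 1.** Definition 1 prices changes in gaps. Raising the loss of $i^*$ by $x$ is allowed, but can cost $x\phi(N-1)$. If it cost only $x$, the lower bounds of Ito (2021) would hold for every norm.

A symmetric norm is monotone in the absolute values of the coordinates, so $\phi$ is nondecreasing. Put $\psi(n)=n/\phi(n)$ and $\psi(0)=0$. For $c\ge0$ and $|S|\le n\le N$,

$$\sum_{i\in S}c_i\le\psi(n)\|c\|.\tag{2}$$

To see this, enlarge $S$ to size $n$, set the other coordinates to zero, and average over permutations of $S$. Taking $c$ to be the indicator of $S$ in (2) shows that $\psi$ is nondecreasing.

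Below, $K_0,K_1$ and all hidden constants are absolute. We write $A$ for the coefficient in (1) that belongs to the problem under discussion.

## 4 Regret upper bound

### 4.1 Regret bounds for the base algorithms

The base algorithm outputs a distribution $q_t$ with positive entries. List the actions as $\sigma_t(1),\dots,\sigma_t(N)$ in decreasing order of probability, and put $x_{tk}=q_{t,\sigma_t(k)}$. To each rank $k\ge2$ we assign the *charge*

$$b_{tk}=\frac{f(x_{tk})}{\sqrt t},\qquad f(x)=\begin{cases}x\sqrt{\log(e/x)}&\text{for experts},\\ \sqrt x&\text{for MAB}.\end{cases}$$

For experts, we use the Gaussian perturbed leader (Abernethy et al., 2014). With $L_t=\sum_{\tau\le t}\ell_\tau$ and a standard Gaussian vector $Z$, let

$$q_{ti}=\Pr\Big[i=\arg\min_j\big(L_{t-1,j}-\sqrt{t+4\log N}\,Z_j\big)\Big].$$

**Lemma 1.** For all losses and all $i$,
$$\sum_{t=1}^T(\ell_t^\top q_t-\ell_{ti})=O\Big(\log N+\sum_{t=1}^T\sum_{k\ge2}b_{tk}\Big).$$

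For MAB, we use Tsallis-INF (Zimmert and Seldin, 2021). Here $q_t$ minimizes $\sum_{\tau<t}\hat\ell_\tau^\top q-16\sqrt t\sum_i\sqrt{q_i}$ over the simplex. In each round at most one loss is reported to the algorithm, that of action $i$ with a known probability $\bar q_{ti}\ge q_{ti}/2$. We set $\hat\ell_{ti}=\ell_{ti}/\bar q_{ti}$ if $i$ is reported, and $\hat\ell_{ti}=0$ otherwise.

**Lemma 2.** For all $i$,
$$\mathbf E\sum_t(\ell_t^\top q_t-\ell_{ti})\le17\,\mathbf E\sum_t\sum_{k\ge2}b_{tk}.$$
This also holds when the algorithm runs on a random subsequence of the rounds, with $t$ counting those rounds, provided that each round is selected before its report is drawn.

Both lemmas are proved in the appendix.

### 4.2 Algorithm

**Classes.** In round $t$, partition the ranks $k\ge2$ into classes $\mathcal K_{tr}$, $r=0,1,\dots$, according to the following table. The table also defines two parameters of each class, using

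$$\Lambda=\log(2N),\qquad m_r=\min\{1,Ne^{1-2^r}\},\qquad a_r=m_r2^{(r+1)/2}.$$

| Problem | $k\in\mathcal K_{tr}$ if | $\beta_r$ | $\gamma_r$ |
|---|---|---|---|
| Experts | $2^r\le\log(e/x_{tk})<2^{r+1}$ | $a_r\sqrt\Lambda$ | $2^{r+3}m_r$ |
| MAB | $2^{-r-1}<b_{tk}\le2^{-r}$ | $N$ | $4N$ |

Define the charge, cumulative charge and *default distribution* of class $r$ by

$$b_t^r=\sum_{k\in\mathcal K_{tr}}b_{tk},\qquad B_t^r=\sum_{\tau\le t}b_\tau^r,\qquad u_t^r=\sum_{k\in\mathcal K_{tr}}\frac{b_{tk}}{b_t^r}\cdot\frac{e_{\sigma_t(k-1)}+e_{\sigma_t(k)}}2 .$$

For an empty class, let $u_t^r$ be uniform. Because each rank is paired with its predecessor, no action has probability above $1/2$ under $u_t^r$.

For experts, $\sum_{k\in\mathcal K_{tr}}x_{tk}\le m_r$, and hence

$$b_t^r\le a_r/\sqrt t.\tag{3}$$

In both problems, $b_t^r\le\beta_r$.

**Stages.** For $B\in\{\beta_r,2\beta_r,4\beta_r,\dots\}$, *stage $(r,B)$* consists of the rounds with $B\le B_{t-1}^r<2B$. At its end the cumulative charge is at most $3B$, so the charge incurred within it is at most $2B$.

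During stage $(r,B)$, class $r$ receives probability mass

$$w_t^r=B\,b_t^r/\gamma_r.$$

Before its first stage, $w_t^r=0$.

Each stage has a fresh *helper*. The helper outputs a distribution $y_t$ on $\{0\}\cup[N]$, where option $0$ stands for the default distribution. Put $v_t^r=y_{t0}u_t^r+\sum_{i\in[N]}y_{ti}e_i$. The player uses

$$p_t=\bar q_t+\sum_rw_t^rv_t^r,\qquad\text{where}\quad\bar q_t=q_t-\sum_rw_t^ru_t^r.\tag{4}$$

**Lemma 3.** We have $\bar q_t\ge q_t/2$, so $p_t$ is a distribution. For experts, we also have $w_t^r\le m_r/2$.

*Proof.* Let $k\in\mathcal K_{tr}$ during stage $(r,B)$. For experts, (3) gives $B\le2a_r\sqrt t$, and $b_{tk}\le2^{(r+1)/2}x_{tk}/\sqrt t$. For MAB, $B\le Nt2^{-r}\le2Ntb_{tk}$, and $tb_{tk}^2=x_{tk}$. In both cases,

$$Bb_{tk}/\gamma_r\le x_{tk}/2.$$

Summing over the class gives the second claim. The action of rank $k$ loses at most $x_{tk}/4$ through its own rank and at most $x_{t,k+1}/4$ through the next, which gives the first. ∎

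**Helpers for experts.** We use Prod (Cesa-Bianchi et al., 2007), with gains $g_{t0}=0$ and $g_{ti}=w_t^r(\ell_t^\top u_t^r-\ell_{ti})$. The initial weight is $1/2$ on option $0$ and $1/(2N)$ on every other option. The update is

$$y_{t+1,i}\propto y_{ti}(1+\eta g_{ti}),\qquad\eta=\sqrt{2^r\Lambda}/B.$$

**Helpers for MAB.** With probability $\bar q_{ti}$, the player plays $i$ and reports the loss to the base algorithm. With probability $w_t^r$, it calls the current helper of class $r$ instead. The helper runs the algorithm of Lemma 2 on its $N+1$ options, counting only its own calls. It draws an option from $y_t$, plays it, and receives the resulting loss. The action played has distribution (4).

### 4.3 Refined regret bound for symmetric norms

**Theorem 1.** For every symmetric norm and every environment that is $(i^*,\Delta,C)$-corrupted in that norm, the algorithm (4) satisfies

$$\bar R_T=O\Big(\frac{\log N}\Delta+\sqrt{\frac{CA_{\rm exp}}\Delta}\Big)\quad\text{for experts},$$

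$$\bar R_T=O\Big(\frac{N\log T}\Delta+\sqrt{\frac{CA_{\rm mab}}\Delta}\Big)\quad\text{for MAB}.$$

In arbitrary environments, it satisfies $\bar R_T=O(\sqrt{T\log N})$ and $\bar R_T=O(\sqrt{NT})$, respectively.

We use two lemmas. The first concerns the *gain* of a stage,

$$G=\sum_{t\text{ in the stage}}w_t^r\,\ell_t^\top(u_t^r-v_t^r).$$

By (4), the player's regret equals the base regret minus the gains of all stages. Put $\theta_r=\min\{1,\sqrt{2^r/\Lambda}\}$ for experts and $\theta_r=1$ for MAB.

**Lemma 4.** Condition on the history at the start of stage $(r,B)$. For every $\theta\in[0,\theta_r]$ and $i\in[N]$,

$$\mathbf E[G]\ge\theta\,\mathbf E\sum_{t\text{ in the stage}}w_t^r(\mu_t^\top u_t^r-\mu_{ti})-K_1B.$$

*Proof.* Within the stage, $\sum_tw_t^r\le2B^2/\gamma_r$.

For experts, Lemma 3 and $B\ge\beta_r$ give $\eta|g_{tj}|\le1/2$ and $\sum_tg_{tj}^2\le B^2/2^{r+3}$. Let $\pi$ be the initial weights. Since $x-x^2\le\log(1+x)\le x$ for $|x|\le1/2$, every option $j$ satisfies

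$$\eta G\ge\sum_t\log(1+\eta y_t^\top g_t)=\log\sum_{j'}\pi_{j'}\prod_t(1+\eta g_{tj'})\ge\log\pi_j+\sum_t(\eta g_{tj}-\eta^2g_{tj}^2).$$

Taking $j=0$ gives $G\ge-B$. Taking $j=i$ gives $G\ge\sum_tg_{ti}-2B\sqrt{\Lambda/2^r}$. Combining these with weights $1-\theta$ and $\theta$ yields $G\ge\theta\sum_tg_{ti}-3B$. Now take expectations.

For MAB, the number $\nu$ of calls satisfies $\mathbf E\nu=\mathbf E\sum_tw_t^r\le B^2/(2N)$. By Lemma 2, the helper's expected regret against each option is at most $34\,\mathbf E\sqrt{N\nu}\le25B$. Given the past and $\ell_t$, a call occurs with probability $w_t^r$. The regret bounds against options $0$ and $i$ therefore read

$$\mathbf E[G]\ge-25B,\qquad\mathbf E[G]\ge\mathbf E\sum_tw_t^r(\mu_t^\top u_t^r-\mu_{ti})-25B.$$

Combine them as before. ∎

The second lemma says that, after an initial part of each class is discarded, corruption has little influence on the default distributions. This is the only place where the norm enters.

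**Lemma 5.** For every $\lambda>0$, there are deterministic times $t_r\in\mathbb N\cup\{\infty\}$ such that, for all $t$ and all $c\ge0$,

$$\sum_{r:\,t_r\le t}b_t^r\,c^\top u_t^r\le\lambda\|c\|,\qquad\text{and}\qquad\sum_r\sum_{t<t_r}b_t^r=O(A/\lambda).\tag{5}$$

*Proof.* **Step 1: the influence on one class.** We find deterministic numbers $d_{tr}$, nonincreasing in $t$, with $b_t^rc^\top u_t^r\le d_{tr}\|c\|$. The left side is the average of two sums of the form $\sum_{k\in\mathcal K_{tr}}b_{tk}c_{\iota(k)}$ with $\iota$ injective, so it suffices to bound such a sum.

For experts, put $n_r=\min\{N-1,\lfloor e^{2^r-1}\rfloor\}$. The weights $x_{tk}$ in class $r$ total at most $m_r$, and each is at most $e^{1-2^r}\le m_r/n_r$. Hence $\sum_kx_{tk}c_{\iota(k)}$ is at most $m_r$ times the average of the $n_r$ largest entries of $c$. By (2), we may take

$$d_{tr}=\frac{a_r}{\phi(n_r)\sqrt t}.$$

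For MAB, every rank in class $r$ has $x_{tk}>t4^{-r-1}$. Thus $|\mathcal K_{tr}|\le\min\{N-1,\lfloor4^{r+1}/t\rfloor\}$, and by (2) we may take

$$d_{tr}=2^{-r}\,\psi\big(\min\{N-1,\lfloor4^{r+1}/t\rfloor\}\big).$$

Let $t_r$ be the first $t$ with $\sum_{i\ge r}d_{ti}\le\lambda$. Applying this to the smallest $r$ with $t_r\le t$ proves the first part of (5).

**Step 2: the discarded charge.** We show that

$$\sum_r\sum_{t<t_r}b_t^r\le\frac8\lambda\sum_{0\le j\le i}\frac{z_jz_i}{\phi(n_i)}.\tag{6}$$

For experts, $z_i=a_i$ and $n_i$ is as above. For MAB, $n_i=\min\{N-1,4^{i+1}\}$ and $z_i=2^{-i}n_i$.

For experts, $t<t_r$ implies $\sqrt t<\lambda^{-1}\sum_{i\ge r}a_i/\phi(n_i)$. Summing (3) over these $t$, and then over $r$, gives (6).

For MAB, consider a nonempty class with $t<t_r$, and define $j\ge0$ by $4^j\le4^{r+1}/t<4^{j+1}$. Then

$$\lambda<\sum_{i\ge r}d_{ti}\le2^{-r}\sum_{i\ge j}2^{j-i}\psi(n_i),\qquad\text{so}\qquad2^r<\frac{2^j}\lambda\sum_{i\ge j}\frac{z_i}{\phi(n_i)}.$$

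For fixed $(j,r)$ there are at most $4^{r+1-j}$ such rounds, each with charge at most $2^{-r}n_j$. Their total charge is at most $4\cdot2^{r-j}z_j$. Summing the geometric series in $r$, and then over $j$, gives (6).

**Step 3: comparison with $A$.** Put $\omega_k=1/k$ for experts and $\omega_k=1$ for MAB. We claim that for $1\le n\le N-1$,

$$\Big(\sum_{i:\,n_i\le n}z_i\Big)^2=O\Big(\sum_{k\le n}\omega_k\Big).\tag{7}$$

For MAB, each term is at most $\min\{2^{i+2},n2^{-i}\}$, so the sum is $O(\sqrt n)$. For experts with $n<N-1$, the condition $n_i\le n$ implies $2^i<1+\log(n+1)$, so the sum is $O(\sqrt{\log(en)})$. For $n=N-1$, the same estimate follows from

$$m_i\le e^{-2^{i-1}}\quad\text{whenever }2^i\ge2\log(eN).\tag{8}$$

Since $1/\phi$ is nonincreasing, we can write $1/\phi(k)=\sum_{n=k}^{N-1}\delta_n$ with $\delta_n\ge0$. As $n_i$ is nondecreasing in $i$, (7) gives

$$\sum_{j\le i}\frac{z_jz_i}{\phi(n_i)}\le\sum_n\delta_n\Big(\sum_{i:\,n_i\le n}z_i\Big)^2=O\Big(\sum_n\delta_n\sum_{k\le n}\omega_k\Big)=O(A).\qquad∎$$

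*Proof of Theorem 1.* Let $Q=\sum_rB_T^r$ be the total charge. By Lemmas 1 and 2, the expected base regret against any action is at most $K_0(\log N+\mathbf EQ)$. The values of $B$ over all stages that start sum to at most $2Q$.

Lemma 4 with $\theta=0$ gives $\bar R_T=O(\log N+\mathbf EQ)$. By the Cauchy–Schwarz inequality, $Q\le2\sqrt{T\log(eN)}$ for experts and $Q\le2\sqrt{NT}$ for MAB. Together with $\bar R_T\le T$, this proves the bounds for arbitrary environments.

Now fix $\lambda>0$ and take $t_r$ from Lemma 5. Assume $K_0,K_1\ge1$, and set

$$M=2K_0+4K_1,\qquad B_r^*=\frac{M\gamma_r}{\theta_r\Delta}\ge\beta_r.$$

Call stage $(r,B)$ *active* if $B\ge B_r^*$ and its first round is at least $t_r$. This is determined when the stage starts. Apply Lemma 4 with $i=i^*$, choosing $\theta=M\gamma_r/(B\Delta)\le\theta_r$ in active stages and $\theta=0$ in the others.

We have $\mu_{ti}-\mu_{ti^*}\ge\Delta-c_{ti}$ for $i\ne i^*$, and $u^r_{ti^*}\le1/2$. Each round of an active stage therefore satisfies

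$$\theta w_t^r(\mu_t^\top u_t^r-\mu_{ti^*})\ge\frac M2b_t^r-\frac M\Delta b_t^rc_t^\top u_t^r.$$

Let $Q_{\rm act}$ be the charge incurred in active stages. Summing over stages and using (5), we obtain

$$\begin{aligned}\bar R_T&\le K_0\log N+(K_0+2K_1)\mathbf EQ-\frac M2\mathbf EQ_{\rm act}+\frac{M\lambda C}\Delta\\&=K_0\log N+\frac M2\mathbf E[Q-Q_{\rm act}]+\frac{M\lambda C}\Delta.\end{aligned}\tag{9}$$

It remains to bound $Q-Q_{\rm act}$. Within a class, every stage after an active stage is active. If class $r$ has no inactive stage, it contributes at most $2\beta_r$. Otherwise it contributes at most $3B$, where $(r,B)$ is its last inactive stage. For that stage, either $B<B_r^*$, or it starts before $t_r$ and hence $B\le\sum_{t<t_r}b_t^r$. In all cases, class $r$ contributes at most

$$3B_r^*+3\sum_{t<t_r}b_t^r.$$

By (5), the second terms sum to $O(A/\lambda)$. For experts, (8) gives

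$$\sum_rB_r^*=\frac{8M}\Delta\sum_rm_r\max\{2^r,\sqrt{2^r\Lambda}\}=O\Big(\frac{\log N}\Delta\Big).$$

For MAB, the classes with $2^r>T$ have total charge at most $N$. Each of the other $O(\log T)$ classes has $B_r^*=4MN/\Delta$.

Substitute these estimates into (9) and take $\lambda=\sqrt{A\Delta/C}$. If $C=0$, let $\lambda\to\infty$. ∎

## 5 Regret lower bound

The corruption terms in Theorem 1 are optimal for each norm separately, even for a player who knows the norm, $\Delta$ and $C$. Put $D=\log N$ for experts and $D=N$ for MAB.

**Theorem 2.** Let $N\ge5$, $\Delta\in(0,1/4)$, $C\ge0$ and $T\ge\max\{C/\Delta,D/\Delta^2\}$. For every symmetric norm and every algorithm, there is an $(i^*,\Delta,C)$-corrupted environment in which

$$\bar R_{Ti^*}=\Omega\Big(\frac D\Delta+\sqrt{\frac{CA}\Delta}\Big).$$

The construction has a hidden action $I$ and proceeds in phases. A *phase on $S\subseteq[N-1]$* starts with $I$ uniform on $S$, conditionally on everything the player has seen. Its losses are Bernoulli, with the following means:

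- Action $N$ has mean $1/2$.
- Actions in $S$ have means in $[1/2-\Delta,1/2]$, and $I$ has the smallest mean.
- All other actions have mean $1/2+\Delta$.

**Lemma 6.** Let $k=|S|$ be a positive multiple of $4$. Put $\alpha=1$ for experts and $\alpha=k$ for MAB, and let $n\ge\alpha/\Delta^2$. There is an $n$-round phase on $S$ in which the expected regret against $I$ is at least $\sqrt{\alpha n}/72$. At its end, the environment can announce a set $S'\subset S$ of size $k/4$ on which $I$ is again conditionally uniform.

*Proof for experts.* Split $S$ into two fixed halves, and each half into two fixed quarters. All actions in a half share one loss, and losses are otherwise independent. The half containing $I$ has mean $1/2-\varepsilon$, where $\varepsilon=1/(4\sqrt n)\le\Delta$. The other half has mean $1/2$.

The KL divergence between the two possible laws of the phase is

$$n\varepsilon\log\frac{1+2\varepsilon}{1-2\varepsilon}\le8n\varepsilon^2=\frac12.$$

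By Pinsker's inequality, their total variation distance is at most $1/2$. In each round, the expected mass outside the better half is thus at least $1/4$. The regret is at least $\varepsilon n/4=\sqrt n/16$. Let $S'$ be the quarter containing $I$.

*Proof for MAB.* Put $\varepsilon=\sqrt{k/n}/18\le\Delta/18$. For each $i\in S$, maintain a number $W_i$, initially $1$, and call $i$ *fresh* while $W_i\in(2/3,3/2)$. When a fresh action $i$ is played, multiply $W_i$ by $1+2\varepsilon$ if its loss is $0$ and by $1-2\varepsilon$ if its loss is $1$. Make no other updates. Then $W_i\in[1/2,2]$ at all times.

Give $I$ mean $1/2-\varepsilon$ while it is fresh, and mean $1/2$ afterward. All other actions in $S$ have mean $1/2$.

Let $P_i$ be the law of the player's observations when $I=i$. Let $P_0$ be their law when all actions in $S$ have mean $1/2$. By construction, $dP_i/dP_0=W_i$.

Under $P_0$, each $W_i$ is a martingale. In each round at most one of them changes, by at most $3\varepsilon$. Hence $\mathbf E_0\sum_i(W_i-1)^2\le9\varepsilon^2n$ throughout the phase. An action that is no longer fresh has $(W_i-1)^2\ge1/9$. The number $F_t$ of fresh actions therefore satisfies

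$$\mathbf E_0F_t\ge k-81\varepsilon^2n=3k/4.$$

Since $P_i\ge P_0/2$, the expected regret against $I$ is at least

$$\frac\varepsilon k\sum_{i\in S}\sum_{t}\mathbf E_i\big[\mathbf 1\{i\text{ is fresh at }t\}(1-p_{ti})\big]\ge\frac\varepsilon{2k}\sum_t\mathbf E_0[F_t-1]\ge\frac{\varepsilon n}4=\frac{\sqrt{kn}}{72}.$$

At the end of the phase, the posterior of $I$ is $\pi_i=W_i/\sum_jW_j\le4/k$. The distributions with entries at most $4/k$ form a polytope whose vertices are the uniform distributions on sets of size $k/4$. We can thus write $\pi=\sum_{S'}\rho(S')\,{\rm Unif}(S')$ for a distribution $\rho$ on such sets.

Announce a set $S'\ni I$ with probability $4\rho(S')/(k\pi_I)$. These probabilities sum to one. The joint posterior probability of $(i,S')$ is $4\rho(S')/k$ for every $i\in S'$, so $I$ is uniform on the announced set. ∎

*Proof of Theorem 2.* For $N\ge4$, $\Delta\in(0,1/4)$ and $T\ge D/\Delta^2$, every algorithm has regret $\Omega(D/\Delta)$ in some i.i.d. Bernoulli environment with gap $\Delta$. This is due to Mourtada and Gaïffas (2019) and Auer et al. (2002); see Lemmas 2 and 3 of Ito (2021). It therefore suffices to prove a lower bound of $\Omega(\sqrt{CA/\Delta})-O(D/\Delta)$.

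Let $J=\lfloor\log_4(N-1)\rfloor$. Put $\alpha_j=1$ for experts and $\alpha_j=4^j$ for MAB, and define

$$A'=\sum_{j=1}^J\frac{\alpha_j}{\phi(4^j)},\qquad\bar n_j=\frac{C\alpha_j}{2\Delta A'\phi(4^j)^2}.$$

Grouping the terms of (1) by $4^j\le k<4^{j+1}$ shows that $A=O(A')$. For the terms with $k\le3$, use $\phi(4)\le4$.

Draw $I$ uniformly from $S_J=[4^J]$. For $j=J,\dots,1$, proceed as follows.

- If $\bar n_j\ge2\alpha_j/\Delta^2$, run Lemma 6 on $S_j$ for $n_j=\lfloor\bar n_j\rfloor\ge\bar n_j/2$ rounds, and let $S_{j-1}$ be the announced set.
- Otherwise put $n_j=0$, split $S_j$ into fixed quarters, and announce the quarter $S_{j-1}$ containing $I$.

After the last phase, give $I$ mean $1/2$ and all other actions mean $1/2+\Delta$.

The phase lengths satisfy

$$\sum_j2\Delta\,\phi(4^j)\,n_j\le C.\tag{10}$$

In particular, the phases fit within $T$ rounds. Take $i^*=I$. In phase $j$, the shortfalls are at most $\Delta$ and are supported on $(S_j\setminus\{I\})\cup\{N\}$, which has $4^j$ elements. After the phases they vanish. By (10), Definition 1 holds for every value of $I$.

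No round has negative expected regret against $I$. A skipped phase has $\sqrt{\alpha_j\bar n_j}\le\sqrt2\alpha_j/\Delta$. By Lemma 6, the regret averaged over $I$ is at least

$$\frac1{72\sqrt2}\sum_{j=1}^J\Big(\sqrt{\alpha_j\bar n_j}-\frac{\sqrt2\alpha_j}\Delta\Big)=\frac1{144}\sqrt{\frac{CA'}\Delta}-O\Big(\frac D\Delta\Big).$$

Some fixed value of $I$ attains at least this average. ∎

**Remark 2.** For MAB, the phases can also be realized as a promotion attack. Take action $N$ as the clean optimum, with clean means $\mu'=(\frac12+\Delta,\dots,\frac12+\Delta,\frac12)$. Draw one uniform variable $U_t$ per round, and set $\ell'_{ti}=\mathbf 1\{U_t\le\mu'_i\}$ and $\ell_{ti}=\mathbf 1\{U_t\le\mu_{ti}\}$. In phase $j$, these vectors differ with probability at most $2\Delta$, and only on $S_j$. By (10), Example 2 applies. At the end of the last phase, $\bar R_T\ge\Omega(\sqrt{CA_{\rm mab}/\Delta})-O(N/\Delta)$. So the factor $\log N$ for per-entry promotion cannot be removed from a guarantee that holds at all horizons.

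The next result shows that the usual tunings of Hedge do not benefit from a larger norm. Its hypothesis covers both the decreasing and the second-order learning rates analyzed by Ito (2021). The proof is in the appendix.

**Proposition 1.** Let $N$ exceed a sufficiently large absolute constant, let $\Delta\in(0,1/4)$, and suppose that $n=\lfloor C/(2\Delta)\rfloor$ satisfies $\log N/\Delta^2\le n\le T$. Consider $p_{ti}\propto\exp(-\eta_tL_{t-1,i})$ with $\eta_t\ge\sqrt{\log N/n}$ for $t\le n$. There is a promotion attack on one fixed action, of cost at most $C$ in every symmetric norm, for which $\bar R_T=\Omega(\sqrt{C\log N/\Delta})$.

## 6 Discussion

The square-root dependence on $C$ holds for every symmetric norm, and the norm affects it only through the prices $\phi(k)$. The familiar factors $\log N$ and $N$ are the sums $\sum_k1/k$ and $\sum_k1$. In general, the $k$-th term is divided by the price of closing $k$ gaps.

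Several questions remain. Our MAB lower bound reacts to the player's past actions, and we do not know whether the factor $\log N$ for $\ell_1$ persists against oblivious adversaries. We also do not know whether Tsallis-INF alone satisfies Theorem 1. The uncorrupted terms of our MAB bounds differ by $\log T$, a factor that is asymptotically necessary for consistent algorithms (Lai and Robbins, 1985). Finally, our bounds use only the minimum gap, whereas the known $\ell_\infty$ bounds for Tsallis-INF depend on the individual gaps.

## A Appendix

### A.1 Proof of Lemma 1

We follow the smoothing argument of Abernethy et al. (2014). Let $\Phi(L,s)=\mathbf E\min_j(L_j-sZ_j)$, and let $E_i$ be the event that $i$ attains the minimum. The function $\Phi$ is concave, with

$$\partial_i\Phi=\Pr[E_i],\qquad-\partial_s\Phi=h(L,s):=\sum_i\mathbf E[Z_i\mathbf 1_{E_i}].$$

Differentiating the Gaussian density gives $\partial_{ii}\Phi=-\mathbf E[Z_i\mathbf 1_{E_i}]/s$. The Hessian in $L$ has nonnegative off-diagonal entries and zero row sums. Thus, for $\ell\in[0,1]^N$,

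$$-\ell^\top\nabla_L^2\Phi\,\ell=\sum_{i<j}\partial_{ij}\Phi\,(\ell_i-\ell_j)^2\le\frac h{2s}.$$

Put $s_t=\sqrt{t+4\log N}$ and $h_t=\max_{\rho\in[0,1]}h(L_{t-1}+\rho\ell_t,s_t)$. Taylor's theorem in $L$ and concavity in $s$ give

$$\Phi(L_t,s_t)-\Phi(L_{t-1},s_{t-1})\ge\ell_t^\top q_t-\Big(\frac1{4s_t}+s_t-s_{t-1}\Big)h_t\ge\ell_t^\top q_t-\frac{2h_t}{\sqrt t}.$$

Since $\Phi(0,s_0)\ge-3\log N$ and $\Phi(L_T,s_T)\le L_{Ti}$, the regret is at most $3\log N+2\sum_th_t/\sqrt t$.

To bound $h_t$, fix $\rho$ and let $q'$ be the gradient at $(L_{t-1}+\rho\ell_t,s_t)$. Every event $E$ of probability $x$ satisfies

$$|\mathbf E[Z_j\mathbf 1_E]|\le x\sqrt{2\log(1/x)}\le\sqrt2f(x).$$

With $a=\sigma_t(1)$, we have $\mathbf EZ_a=0$, so

$$h=\sum_{i\ne a}\mathbf E[(Z_i-Z_a)\mathbf 1_{E_i}]\le2\sqrt2\sum_{i\ne a}f(q'_i).$$

If $i$ attains the minimum at $L_{t-1}+\rho\ell_t$, it also does so at $L_{t-1}$ once $Z_i$ is increased by $1/s_t$. The density ratio of this shift is at most $e^2$ on $\{z_i\le2s_t\}$. Hence

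$$q'_i\le e^2q_{ti}+\Pr[Z_i>s_t]\le e^2q_{ti}+N^{-2}e^{-t/2}.$$

On $(0,1]$, the function $f$ is increasing, $f(x)/x$ is decreasing, and $f(x)\le\sqrt x$. It follows that $f(q'_i)\le2e^2f(q_{ti})+2N^{-1}e^{-t/4}$. Therefore $h_t/\sqrt t=O(\sum_{k\ge2}b_{tk}+e^{-t/4})$, and summing over $t$ proves the lemma. ∎

### A.2 Proof of Lemma 2

Put $H(q)=\sum_i\sqrt{q_i}-1$ and $s_t=16\sqrt t$. The Bregman divergence of $-H$ is

$$\mathcal D(q,x)=\sum_i\frac{(\sqrt{q_i}-\sqrt{x_i})^2}{2\sqrt{x_i}}.$$

Let $V_t$ be the minimum of $\sum_{\tau\le t}\hat\ell_\tau^\top q-s_tH(q)$ over the simplex, so that $V_0=0$. Optimality of $q_t$ gives

$$V_t\ge V_{t-1}-(s_t-s_{t-1})H(q_t)+\hat\ell_t^\top q_t-Y_t,$$

where $Y_t=\max_q\{\hat\ell_t^\top(q_t-q)-s_t\mathcal D(q,q_t)\}$. Since $H(e_i)=0$, every sample path satisfies

$$\sum_t(\hat\ell_t^\top q_t-\hat\ell_{ti})\le\sum_t\big((s_t-s_{t-1})H(q_t)+Y_t\big).\tag{11}$$

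Let $a=\sigma_t(1)$. As $H(q_t)\le\sum_{i\ne a}\sqrt{q_{ti}}$, the first term in round $t$ is at most $16\sum_{k\ge2}b_{tk}$.

For the second term, let $x\in(0,1]$, $y\ge0$ and $g\ge-s/4$. Substituting $\sqrt y=(1-d)\sqrt x$ gives

$$g(x-y)-s\frac{(\sqrt y-\sqrt x)^2}{2\sqrt x}=2gxd-\Big(gx+\frac{s\sqrt x}2\Big)d^2\le\frac{4g^2x^{3/2}}s.$$

Subtracting a constant from all entries of $\hat\ell_t$ does not change $Y_t$. So for every $\zeta\le4$,

$$Y_t\le\frac4{s_t}\sum_i(\hat\ell_{ti}-\zeta)^2q_{ti}^{3/2}.$$

Let $\mathbf E_t$ denote expectation over the report in round $t$. Then $\mathbf E_t\hat\ell_t=\ell_t$ and $\mathbf E_t\hat\ell_{ti}^2\le2/q_{ti}$. There are two cases.

- If $q_{ta}\ge1/2$, take $\zeta=\hat\ell_{ta}\le4$. The term $i=a$ vanishes, and $\mathbf E_t(\hat\ell_{ti}-\zeta)^2\le2/q_{ti}+4\le4/q_{ti}$ for $i\ne a$.
- If $q_{ta}<1/2$, take $\zeta=0$ and use $\sqrt{q_{ta}}\le\sum_{i\ne a}\sqrt{q_{ti}}$.

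In both cases, $\mathbf E_tY_t\le\sum_{k\ge2}b_{tk}$. Taking expectations in (11) proves the bound.

For a random subsequence, (11) still holds on every path. The same conditional estimates apply because each round is selected before its report is drawn. ∎

### A.3 Proof of Proposition 1

Put $\eta=\sqrt{\log N/n}\le\Delta$, $m=\lceil324/\eta^2\rceil$ and $\varepsilon=1/(\eta m)$. Then $\eta/325\le\varepsilon\le\Delta$, and $m\le n/2$ for large $N$.

Let $\xi_t$ be independent uniform signs. The clean losses are $\ell'_{t1}=1/2$, $\ell'_{t2}=1/2+\xi_t/4+\Delta$, and $\ell'_{ti}=1$ for $i\ge3$. Write $X_t=L_{t2}-L_{t1}$. For $t\le n$, the adversary replaces the term $\Delta$ in $\ell'_{t2}$ by $\delta_t=-\varepsilon\,{\rm sign}(X_{t-1})$, with ${\rm sign}(0)=0$. This is a promotion of action $2$, with total cost at most $2\Delta n\le C$. By symmetry, $\mathbf E\delta_t=0$.

Mass on the actions $i\ge3$ costs $1/2$ per unit. The conditional expected regret against action $1$ in a round $t\le n$ is therefore at least

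$$\frac{\delta_tp_{t2}}{p_{t1}+p_{t2}}=\frac{\delta_t}2+\frac\varepsilon2\tanh\frac{\eta_t|X_{t-1}|}2.$$

Let $m<t\le n$. The drift over the last $m$ rounds has magnitude at most $\varepsilon m=1/\eta$. So $|X_{t-1}|\le1/\eta$ forces $\sum_{\tau=t-m}^{t-1}\xi_\tau$ into an interval of length $16/\eta$ determined by $X_{t-m-1}$. This interval contains at most $9/\eta$ attainable values, each of probability at most $1/\sqrt m\le\eta/18$. Hence $\Pr[|X_{t-1}|>1/\eta]\ge1/2$.

All other rounds have nonnegative expected regret. Thus

$$\bar R_{T1}\ge\frac n2\cdot\frac\varepsilon4\tanh\frac12=\Omega(\eta n)=\Omega\Big(\sqrt{\frac{C\log N}\Delta}\Big).\qquad∎$$
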